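# Optimal-Depth Phase-Blind Quantum Signal Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeating a gate amplifies its swap angle $\theta$ when the interleaved $Z$ rotations match its phase $\varphi$. Quantum signal-processing phase estimation removes $\varphi$ afterwards, by a Fourier transform over many circuits, so $\varphi$ must persist from shot to shot. We ask whether a single circuit can remove $\varphi$ by itself, and at what depth. The answer is governed by
$$v(\theta)=\tfrac{2}{\pi}\tan\theta\,\ln\cot\tfrac{\theta}{2}.$$
For every circuit of depth $d$, the $\varphi$-averaged speed in $\theta$ is at most $d\,v(\theta)+\sqrt d$, and both coefficients are sharp. The least depth that produces the signal $\sin^2(Tf(\theta))$ for all $\varphi$ at once is $T\max|f'|/v+o(T)$. Thus $Z$ rotations alone give Heisenberg scaling even when $\varphi$ changes arbitrarily between shots. We also obtain the exact asymptotic worst-case Fisher information of one circuit, and the exact resolution of adaptive protocols with corrupted readout.

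---

Gate calibration relies on coherent amplification, which is fragile when a second parameter is uncertain. For excitation-preserving two-qubit gates, the target is the swap angle $\theta$ and the obstacle is a fluctuating phase $\varphi$.

Dong, Gross and Niu [1] showed that periodic calibration degrades severely without phase matching, and introduced quantum signal-processing phase estimation (QSPE). It runs periodic circuits at $2d-1$ modulation angles and reads $\theta$ from the moduli of Fourier coefficients $c_k\propto e^{-i(2k+1)\varphi}$. If $\varphi$ varies between shots, these factors are averaged before the modulus is taken, and the signal can vanish. Dynamical decoupling [2] suppresses $\varphi$ inside the circuit, but it needs transverse pulses between the gates.

Each circuit of [1] repeats one angle, whereas quantum signal processing (QSP) allows a different angle at every step. In this work, we determine how much amplification that freedom provides when the signal must be the same for every $\varphi$.

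## Results

We first define the problem, then give a speed limit and the exact cost of a prescribed signal. An explicit swept circuit and two metrological consequences follow. All proofs are in the Supplementary Information.

### Gate model and phase-blind signals

On its two-level invariant subspace, and up to a global phase, the gate of [1] is $QMQ^{-1}$, where
$$M=e^{-i\varphi Z}e^{i\theta X},\qquad Q=e^{i(\varphi+\chi+\pi)Z/2}.$$
Interleaving $d$ gates with $Z$ rotations gives $QWQ^{-1}$, with
$$W(\theta,\varphi)=e^{i\omega_dZ}M\cdots e^{i\omega_1Z}M\,e^{i\omega_0Z}.\tag{1}$$
We call (1) a *circuit of depth $d$*. Its transition probability $p=|\langle1|W|0\rangle|^2$ does not depend on the swap phase $\chi$.

The gate is constant within a shot. Brackets $\langle\cdot\rangle$ denote the uniform average over a phase variable, and $\|\cdot\|$ is the operator norm. Throughout, $K\subset(0,\pi/2)$ is a compact interval of positive length.

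**Problem 1 (Phase-blind signal design).** *Given $g:K\to\mathbb R$ and $\delta>0$, find the least depth $D_\delta(g)$ of a circuit with*
$$|p(\theta,\varphi)-\sin^2g(\theta)|\le\delta\qquad\text{for all }\theta\in K\text{ and all }\varphi .$$

### The speed limit and the exact cost

For known $\varphi$, the largest speed is $\|\partial_\theta W\|=d$, as in Bernstein's inequality. The averaged version is the following.

**Theorem 2 (Speed limit).** *For every circuit of depth $d$ and every $\theta\in(0,\pi/2)$,*
$$\big\langle\|\partial_\theta W\|\big\rangle\le d\,v(\theta)+\sqrt d.\tag{2}$$

The second term is sharp as $\theta\to0$. At $\theta=0$ the speed is $|\sum_{j<d}q_je^{-2ij\varphi}|$, where the unimodular numbers $q_j=e^{2i(\omega_0+\dots+\omega_j)}$ are arbitrary. Kahane's ultraflat polynomials [3] make this $(1+o(1))\sqrt d$ for every $\varphi$.

The first term is sharp as well, and it is the only obstruction at leading order.

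**Theorem 3 (Exact cost).** *For $f\in C^2(K)$ and $0<\delta<1/2$,*
$$\lim_{T\to\infty}\frac{D_\delta(Tf)}{T}=\max_{\theta\in K}\frac{|f'(\theta)|}{v(\theta)}.\tag{3}$$
*For any constant offset $\alpha$, the same asymptotic depth suffices for $\|W-e^{i(Tf(\theta)+\alpha)X}\|\le\delta$ on $K\times\mathbb R$, uniformly in $\alpha$.*

The function $v$ increases from $0$ to $2/\pi$. Taking $f(\theta)=\theta$ shows that a gate of unknown phase is worth exactly $v(\min K)$ phase-matched gates. For example, $v(\pi/4)\approx0.56$ and $v(10^{-3})\approx0.0048$. For small angles, $v(\theta)\sim\frac2\pi\theta\ln\frac2\theta$.

Moreover, $\int_0^{\pi/2}v=\pi/4$. Over the full range of angles, half of the fringes available to ordinary QSP survive.

### An explicit swept circuit

The circuit behind Theorem 3 runs through a grid of equally spaced angles within one shot, with a small alternating offset.

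> **Box 1. The sweep $S_n$**
>
> **Input:** an integer $n$ and $\epsilon\in(0,\pi/2)$. The depth is $d=2n$.
>
> Set $\omega_0=0$. For $k=1,\dots,n$, set $\omega_{2k-1}=k\pi/n-\epsilon$ and $\omega_{2k}=k\pi/n+\epsilon$.
>
> Prepare one of $|0\rangle,|+\rangle,|{+i}\rangle$ uniformly at random, run the circuit, and test for return to that state.
>
> **Output:** a bit with mean $\frac13+\frac23\big(\frac12\operatorname{tr}S_n\big)^2$.

Define
$$\Theta_\epsilon(\theta)=\tfrac12\big\langle\arccos(\cos^2\theta\cos2t-\sin^2\theta\cos2\epsilon)\big\rangle_t .$$

**Theorem 4 (Swept circuit).** *For each $\epsilon$ there are smooth functions $\gamma(\theta)\in\mathbb R$ and $V(\theta,t)\in SU(2)$ on $0<\theta<\pi/2$, with $V$ being $\pi$-periodic in $t$, such that for all $n$ and $\varphi$*
$$\big\|S_n-V(\theta,-\varphi)\,e^{i(d\Theta_\epsilon+\gamma)X}\,V(\theta,-\varphi)^{-1}\big\|\le\frac{C_0}{d\,\sin^22\theta\,\sin^22\epsilon}.\tag{4}$$
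*Here $C_0$ is absolute. The only $\varphi$-dependent term of $\frac12\operatorname{tr}S_n$ is $\pm\cos^d\theta\cos d\varphi$. As $\epsilon\to0$, $\Theta_\epsilon'\to v$ uniformly on $K$.*

Intuitively, every value of $\varphi$ meets the same detunings, in cyclically shifted order. The offset $\epsilon$ opens an extra avoided crossing, which makes their contributions to the sensitivity add.

### Optimal Fisher information

**Corollary 5.** *Let $F_d(\theta)$ be the supremum of $\inf_\varphi F(\theta,\varphi)$ over circuits of depth at most $d$, input states and measurements, where $F$ is the Fisher information for $\theta$. Entanglement with an idle reference is allowed. Then*
$$F_d(\theta)\le4\big(d\,v(\theta)+\sqrt d\big)^2,\qquad \lim_{d\to\infty}\frac{F_d(\theta)}{d^2}=4v(\theta)^2 .$$
*Preparing $|0\rangle$ and measuring $Z$ attains the limit.*

Ref. [1] bounds the averaged quantum Fisher information of periodic circuits by $4d$ when $d\theta\ll1$. In the worst case over $\varphi$, the same ceiling holds to leading order for every circuit with $d\ll v(\theta)^{-2}$. At $\theta=10^{-3}$, this threshold is about $4\times10^4$.

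### Robustness against shot-to-shot errors

Let an adversary choose $\varphi$ and $\chi$ before each shot. With probability $\nu\in(0,1/2)$, independently in each shot, the adversary may also replace the outcome, as in Huber's contamination model [4].

A protocol may use any number of shots, choosing circuits, inputs and measurements adaptively and at random. It *resolves* two angles if it distinguishes them with error probability below $1/3$ against every adversary.

**Corollary 6.** *Fix $\theta\in(0,\pi/2)$ and $x>0$, and put*
$$x_*=\frac{1}{v(\theta)}\arcsin\frac{\nu}{1-\nu}.$$
*For large $d$, circuits of depth at most $d$ can resolve $\theta$ and $\theta+x/d$ if $x>x_*$, and cannot if $x<x_*$. Periodic circuits ($\omega_1=\dots=\omega_d$) cannot resolve separations below $c_\theta\nu^3$ at any depth, for some $c_\theta>0$.*

Theorem 3 also supplies the input to robust phase estimation [5]. Take $f(\theta)=\theta$, $T=2^j$ and $\alpha\in\{0,\pi/4\}$. This gives both quadratures of $2^{j+1}\theta$ at depth $O(2^j)$, with arbitrarily small constant bias in every shot. Without contamination, $N$ gates in total therefore give error $O_K(1/N)$, however $\varphi$ and $\chi$ move between shots.

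### Comparison with prior art

Max-min design of QSP signals without a nuisance phase is studied in [6]. Ensemble control [7] gives qualitative methods for compensating unknown parameters.

Linear phase sweeps are known to produce revivals in spin-echo trains [8] and electric quantum walks [9], through a trace identity of Chambers type [10]. Chen [11] uses such sweeps to invert unknown gates. Combining this inversion with ordinary QSP realizes $e^{iT\theta X}$ at depth $O(T\theta^{-2}\log T)$, where $\theta=\min K$. Theorem 3 removes the logarithm in $T$, improves the dependence on $\theta$ by more than a square root, and identifies the optimal constant.

The closest converse results concern oscillating fields of unknown frequency under arbitrary control [12–14]. They bound frequency-integrated quadratic quantities and detection times, with the nonperturbative bounds holding up to constants. Ref. [12] also asks how to spread sensitivity evenly over a band in that model.

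A mean-square bound cannot yield (2). The periodic circuit already has $\langle\|\partial_\theta W\|^2\rangle\sim d^2\sin\theta/(1+\sin\theta)$. Cauchy–Schwarz therefore stops at order $d\sqrt\theta$, while the correct order is $d\theta\ln(1/\theta)$.

## Discussion

Nonconstant QSP phases can remove an arbitrary unknown phase while keeping Heisenberg scaling, and they lose exactly the factor $v(\theta)$. For large swap angles the loss is modest. For the small residual angle of a CZ gate it is severe, and the guarantee (4) becomes useful only when $d\gtrsim\theta^{-2}$. In that regime, our result measures what the transverse pulses of [2] are worth.

The bounds assume $Z$ rotations between gates and do not cover active ancillas or feedback within a shot. Corollary 5 concerns one circuit, whereas Corollary 6 covers protocols that combine many. We have not optimized the $o(T)$ term in (3), and the construction for general $f$ is much less practical than Box 1.

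## Methods

The converse continues $\theta$ into a complex half-strip. The averaged growth of $W$ can be controlled on each of its three sides, and the maximum principle does the rest. The construction combines a discrete adiabatic estimate with low-cost auxiliary circuits. No result relies on numerical computation.

---

# Supplementary Information

## Supplementary Note 1. Lower bounds from complex swap angles

We prove an inequality for complex $\vartheta=\theta+i\eta$ and deduce both converses from it.

### A. Preliminaries

Let $\mathcal G(z)=|\operatorname{Im}\arccos z|$. This function is continuous on $\mathbb C$, zero on $[-1,1]$ and harmonic elsewhere. A matrix in $SL_2(\mathbb C)$ with trace $2z$ has spectral radius $e^{\mathcal G(z)}$. Put
$$h(\vartheta)=\langle\mathcal G(\cos\vartheta\cos\varphi)\rangle,\qquad\mathcal S=\{0<\theta<\pi/2,\ \eta>0\}.$$
Since $\cos\vartheta$ is nonreal in $\mathcal S$, the function $h$ is harmonic there. It is also nonnegative and continuous on $\overline{\mathcal S}$.

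Taylor expansion gives, locally uniformly in $\theta\in(0,\pi/2)$,
$$h(\theta+i\eta)=\eta\left\langle\frac{\sin\theta\,|\cos\varphi|}{\sqrt{1-\cos^2\theta\cos^2\varphi}}\right\rangle+O(\eta^2)=\eta\,v(\theta)+O(\eta^2).\tag{S1}$$
The substitution $y=\sin\varphi$ evaluates the average as $\frac2\pi\tan\theta\operatorname{arsinh}(\cot\theta)=v(\theta)$.

A matrix in $SU(1,1)$ with first column $(a,b)$ satisfies $|a|^2-|b|^2=1$ and has norm $|a|+|b|$. The next lemma is a case of the Szegő and Herman–Avila–Bochi identities [15]. We include its proof.

**Lemma 7.** *For $\vartheta=i\eta$, $\ \langle\ln|W_{00}|\rangle=d\ln\cosh\eta=d\,h(i\eta)$.*

*Proof.* Here $e^{i\vartheta X}=e^{-\eta X}$, so $W\in SU(1,1)$. With $z=e^{2i\varphi}$,
$$e^{i\varphi}e^{i\omega Z}M=\operatorname{diag}(e^{i\omega},ze^{-i\omega})\,e^{-\eta X}.$$
For $|z|\le1$ this matrix does not decrease the form $|x_0|^2-|x_1|^2$. Hence $e^{id\varphi}W_{00}$ is a polynomial in $z$ of modulus at least $1$ on the closed disc. Its modulus at $0$ is $\cosh^d\eta$, and the mean value property gives the first equality.

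For the second, set all $\omega_j=0$ and use $0\le\ln\|W\|-\ln|W_{00}|\le\ln2$. Divide by $d$ and let $d\to\infty$. The spectral radius formula and bounded convergence give $\ln\cosh\eta=h(i\eta)$. ∎

### B. The half-strip inequality

**Theorem 8.** *For every circuit of depth $d\ge1$ and every $\vartheta\in\overline{\mathcal S}$,*
$$u(\vartheta):=\langle\ln\|W(\vartheta,\varphi)\|\rangle\le d\,h(\vartheta)+\sqrt d\,\eta.\tag{S2}$$

*Proof.* The function $u$ is continuous and subharmonic, and $u\le d\eta$. We check (S2) on the three sides of $\mathcal S$.

*Bottom.* $W$ is unitary, so $u=0$.

*Left.* Put $a=|W_{00}|\ge1$. Then
$$\ln\|W\|=\ln a+\ln\big(1+\sqrt{1-a^{-2}}\big)\le\ln a+\sqrt{2\ln a}.$$
Lemma 7, concavity of the square root and $2\ln\cosh\eta\le\eta^2$ give (S2).

*Right.* For $\vartheta=\pi/2+i\eta$, write $e^{i\vartheta X}=E\,(iX)\,E$ with $E=e^{-\eta X/2}$. Since $iX$ is unitary,
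$$\|W\|\le e^{\eta}\prod_{j=1}^{d-1}\big\|Ee^{i(\omega_j-\varphi)Z}E\big\|.$$
The matrix $Ee^{itZ}E=\cos t\,e^{-\eta X}+i\sin t\,Z$ lies in $SU(1,1)$, and its off-diagonal entries have modulus $\sinh\eta\,|\cos t|$. The logarithm of its norm is therefore
$$\operatorname{arsinh}(\sinh\eta\,|\cos t|)=\mathcal G(\cos\vartheta\cos t).$$
Averaging gives $u\le(d-1)h+\eta$, which implies (S2).

Now fix $\tau>0$ and consider
$$u-dh-\sqrt d\,\eta-\tau\cosh\eta\,\cos(\theta-\pi/4).$$
It is subharmonic in $\mathcal S$, nonpositive on the boundary, and tends uniformly to $-\infty$ as $\eta\to\infty$. By the maximum principle it is nonpositive throughout. Let $\tau\to0$. ∎

### C. Proof of Theorem 2

For real $\theta$, the matrix $iW^{-1}\partial_\theta W$ is Hermitian and traceless, with eigenvalues $\pm\|\partial_\theta W\|$. Hence, uniformly in $\varphi$,
$$\ln\|W(\theta+i\eta,\varphi)\|=\eta\,\|\partial_\theta W\|+O(\eta^2).$$
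Insert this and (S1) into (S2), divide by $\eta$, and let $\eta\downarrow0$. ∎

### D. Lower bound in Theorem 3

Suppose a circuit of depth $d$ solves Problem 1 for $g=Tf$. For each $\varphi$, the entire function
$$\Phi(\vartheta)=\tfrac12\operatorname{tr}(ZWZW^{-1})$$
equals $1-2p$ on the real axis. It satisfies $|\Phi(\bar\vartheta)|=|\Phi(\vartheta)|\le\|W\|^2$, and $|\Phi-\cos2Tf|\le2\delta<1$ on $K$.

Fix an interior point $\theta_*$ of $K$ with $f'(\theta_*)\ne0$, and a small radius $R$. Choose $\theta_0=\theta_*+O(1/T)$ with $\cos2Tf(\theta_0)=1$, so that $\Phi(\theta_0)\ge1-2\delta$. For large $T$ we have $|f'|\ge m$ on $[\theta_0-R,\theta_0+R]$, where $m=|f'(\theta_*)|-O(R)>0$.

The function $\Phi$ changes sign between consecutive extrema of $\cos2Tf$. It therefore has at least $2\lfloor2Tmt/\pi\rfloor$ zeros within distance $t\le R$ of $\theta_0$. Jensen's formula gives
$$\frac4\pi TmR-O(\ln T)\le\frac1{2\pi}\int_0^{2\pi}\ln|\Phi(\theta_0+Re^{i\psi})|\,\mathrm d\psi .$$
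Average over $\varphi$. By (S1) and (S2), the right side becomes at most
$$\frac4\pi R\Big(d\big(v(\theta_0)+O(R)\big)+\sqrt d\Big).$$
Letting $T\to\infty$ and then $R\to0$ yields $\liminf d/T\ge|f'(\theta_*)|/v(\theta_*)$. Take the supremum over $\theta_*$. ∎

## Supplementary Note 2. Analysis of the swept circuit

This note proves Theorem 4. Write $c=\cos\theta$, $s=\sin\theta$, $\kappa=s\sin2\epsilon$ and $\tau=\pi/n$. Dots denote $t$-derivatives, and implied constants are absolute.

### A. The two-gate cell

We have $S_n=C(t_n)\cdots C(t_1)$, where $t_k=k\tau-\varphi$ and
$$C(t)=e^{i(t+\epsilon)Z}e^{i\theta X}e^{i(t-\epsilon)Z}e^{i\theta X}$$
is $\pi$-periodic. Its first row is $\big(c^2e^{2it}-s^2e^{2i\epsilon},\ isc(e^{2it}+e^{2i\epsilon})\big)$. Thus $C=\cos\Sigma+i\,\mathbf r\cdot(X,Y,Z)$, with
$$\cos\Sigma=c^2\cos2t-s^2\cos2\epsilon .$$
In the orthonormal frame $(1,0,0),(0,c,s),(0,-s,c)$, the coordinates of $\mathbf r$ are
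$$(r_1,r_2,r_3)=\big(sc(\cos2t+\cos2\epsilon),\ -\kappa,\ c\sin2t\big).$$
Consequently $\rho:=|\mathbf r|=\sin\Sigma$ satisfies
$$\rho^2\ge\kappa^2+c^2\sin^22t,\qquad\int_0^\pi\rho^{-3}\,\mathrm dt=O\Big(\frac1{c\kappa^2}\Big).\tag{S3}$$

By definition $\Theta_\epsilon=\frac12\langle\Sigma\rangle$, and differentiation gives $\Theta_\epsilon'=\langle r_1/\rho\rangle$. The integrand has modulus at most $1$. As $\epsilon\to0$ it tends to $s|\cos t|/\sqrt{1-c^2\cos^2t}$, uniformly for $\theta\in K$ and $\cos t$ bounded away from zero. By (S1), $\Theta'_\epsilon\to v$ uniformly on $K$.

### B. Adiabatic estimate

Since $r_2<0$, the unit vector $\mathbf r/\rho$ stays in one hemisphere of this frame. Choose a diagonalizing matrix smoothly on the closed hemisphere. This gives a smooth $V(\theta,t)\in SU(2)$, $\pi$-periodic in $t$, with $C=Ve^{i\Sigma X}V^{-1}$. The derivatives of $\mathbf r$ are bounded, so
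$$\dot V=O(\rho^{-1}),\quad\ddot V=O(\rho^{-2}),\quad\dot\Sigma=O(1),\quad\ddot\Sigma=O(\rho^{-1}).$$
We may assume that $\tau/\kappa^2$ is below a small absolute constant, since (4) is otherwise trivial. Then $\rho$ changes by a bounded factor over each step.

Write $V^{-1}\dot V=-i\beta X+A$, with $A$ in the real plane spanned by $iY$ and $iZ$. Conjugation by $e^{i\Sigma X}$ rotates this plane through the angle $2\Sigma$. Hence
$$e^{i\Sigma X}Be^{-i\Sigma X}-B=A$$
has a unique solution in the plane, with $\|B\|=\|A\|/2\rho=O(\rho^{-2})$ and $\dot B=O(\rho^{-3})$.

Put $\tilde V=V(I+\tau B)$. By the equation for $B$ and by Taylor expansion, respectively,
$$C(t)\tilde V(t)=V(I+\tau A+\tau B)\,e^{i\Sigma X},$$
$$\tilde V(t+\tau)\,e^{i\tau\beta X}=V(I+\tau A+\tau B)+O(\tau^2\rho^{-3}).$$
Therefore
$$C(t_k)\tilde V(t_k)=\tilde V(t_{k+1})\,e^{i(\Sigma+\tau\beta)(t_k)X}+O\big(\tau^2\rho(t_k)^{-3}\big).$$

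We telescope this relation. The errors are multiplied only by unitaries, so their total is $O(\tau\int\rho^{-3})$. At the two ends,
$$\tilde V(t_{n+1})=\tilde V(t_1)=V(-\varphi)+O(\tau\kappa^{-2}).$$
Set $\gamma=\int_0^\pi\beta\,\mathrm dt$. The midpoint rule gives
$$\sum_{k=1}^n(\Sigma+\tau\beta)(t_k)=d\,\Theta_\epsilon+\gamma+O\Big(\tau\int_0^\pi(|\ddot\Sigma|+|\dot\beta|)\,\mathrm dt\Big).$$
By (S3), all these errors are $O(\tau/(c\kappa^2))$. This proves (4).

### C. The trace

We use the cyclic argument of [9, 10]. For any circuit, $\operatorname{tr}W$ is a trigonometric polynomial in $\varphi$ of degree $d$, with extreme coefficients $c^de^{\pm i\sum\omega_j}$.

Shifting $\varphi$ by $2\pi/d=\tau$ permutes the cells of $S_n$ cyclically and preserves the trace. Only the harmonics $0$ and $\pm d$ can therefore occur. Since $\sum\omega_j=\pi(n+1)$, the claim follows. ∎

## Supplementary Note 3. Auxiliary circuits

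We say that an $SU(2)$-valued function *costs $N$ at accuracy $\delta$* if a circuit of depth at most $N$ is within $\delta$ of it on $K\times\mathbb R$. Costs and errors add under products. Constants may now depend on $K$.

We use the following standard form of QSP [16].

> If $P(z)=\sum_{|k|\le n}a_kz^k$ has real coefficients and $|P|\le1$ on the unit circle, then some circuit of depth $2n$ satisfies $\langle+|W(\theta,0)|+\rangle=P(e^{2i\theta})$ for all $\theta$.

Part (a) below is the known inversion by revival [9, 11]. Part (c) follows the Fourier synthesis method of ensemble control [7].

**Lemma 9.** *At accuracy $\delta<1/2$:*

*(a) $M^{-1}$ costs $O(\ln(1/\delta))$.*

*(b) If $r:K\to\mathbb R$ is $L$-Lipschitz with $L\ge1$, then $e^{ir(\theta)X}$ costs $O(L\delta^{-2}\ln(L/\delta))$.*

*(c) Each fixed smooth map $U:K\times(\mathbb R/\pi\mathbb Z)\to SU(2)$ costs $\delta^{-O(1)}$.*

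*Proof.* (a) Let $R$ be the circuit of odd depth $m$ with $\omega_j=2\pi j/m$. Its trace is invariant under $\varphi\mapsto\varphi+2\pi/m$ and changes sign under $\varphi\mapsto\varphi+\pi$. It thus has only the harmonics $\pm m$, and $|\operatorname{tr}R|\le2\cos^m\theta$.

By Cayley–Hamilton, $\|R^2+I\|\le2\cos^m\theta$. Write $R^2=R'M$. Then $e^{i\pi Z}R'$ is a circuit of depth $2m-1$ within $2\cos^m\theta$ of $M^{-1}$.

(b) Extend $e^{ir}$ to a unimodular, $\pi$-periodic, $O(L)$-Lipschitz function $w$ with $w(-\theta)=\overline{w(\theta)}$. Convolution with the Jackson kernel gives a polynomial $P$ as above, with $n=O(L\delta^{-2})$ and $|P(e^{2i\theta})-w|\le\delta^2/8$. The corresponding circuit obeys
$$\|W(\theta,0)-e^{irX}\|^2=2-2\operatorname{Re}(Pe^{-ir})\le\delta^2/4\quad\text{on }K.$$
For every $\varphi$,
$$e^{i\theta X}e^{i\omega Z}e^{i\theta X}=e^{-i\pi Z/2}M^{-1}e^{i(\omega+\pi/2)Z}M.$$
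So $W(\theta,0)$ is a product of $Z$ rotations and $n$ copies each of $M$ and $M^{-1}$. Implement each inverse by (a), at accuracy $\delta/2n$.

(c) By (b) and Euler angles, all constant matrices cost $\delta^{-O(1)}$, uniformly. The same holds for $e^{\pm i\theta X}$ and for $e^{-i\varphi Z}=Me^{-i\theta X}$. Conjugation by constants then gives $e^{\pm i\theta Z}$ and $e^{\pm i\varphi Z}$.

The image of $U$ has measure zero in $SU(2)$, so it omits some point $-U_0$. Thus $U=U_0e^{iH}$, with $H$ smooth, Hermitian and traceless. Extend $H$ smoothly and $\pi$-periodically in $\theta$. Expand its Pauli components in the functions $\cos\xi$, where $\xi=2k\theta+2l\varphi+\xi_0$.

The coefficients decay rapidly, so we may truncate at $|k|+|l|=O(1/\delta)$ with a bounded sum of absolute coefficients. Now
$$2\cos\xi\;X=e^{i\xi Z/2}Xe^{-i\xi Z/2}+e^{-i\xi Z/2}Xe^{i\xi Z/2},$$
and constant conjugations handle $Y$ and $Z$. The Trotter formula with $O(1/\delta)$ steps therefore approximates $U$ by $\delta^{-O(1)}$ of the gates just obtained. Implement each at accuracy $\delta^{O(1)}$. ∎

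## Supplementary Note 4. Attaining the exact cost

We prove the upper bound in Theorem 3. The idea is to run many short sweeps and reverse a $\theta$-dependent fraction of them. The difficulty is to vary this fraction while keeping the product a rotation about $X$. Constants here may depend on $K$, $f$, $\delta$ and $\Gamma$.

### A. Blocks

Fix $\Gamma>\max_K|f'|/v$. By Theorem 4, choose $\epsilon$ such that $\Theta_\epsilon'>0$ and $|f'|\le\Gamma\Theta_\epsilon'$ on $K$. For large $T$, set
$$J=\lceil\ln^2T\rceil,\qquad n=\lceil\Gamma T/2J\rceil,\qquad\lambda(\theta)=2n\,\Theta_\epsilon(\theta).$$
By (4), $e^{i\lambda X}=e^{-i\gamma X}V^{-1}S_nV+O(1/n)$. Since $1/n=o(1/J)$, Lemma 9(c) shows that
$$e^{i\lambda X}\ \text{ costs }\ 2n+J^{O(1)}\ \text{ at accuracy }\ \delta/10J.\tag{S4}$$

The ratio $Tf'/\lambda'$ takes values in $[-J,J]$ and is $O(J)$-Lipschitz. Divide $K$ into $J$ equal pieces. On each, choose an integer $k\in[-J,J]$ with $k\equiv J\pmod 2$ such that
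$$Tf'=(k+O(1))\,\lambda'\quad\text{on that piece}.\tag{S5}$$
The values of $k$ on adjacent pieces differ by $O(1)$.

### B. Changing the signs continuously

Consider the ordered product
$$\Pi(\theta)=\prod_{j=0}^{J}e^{i\zeta_jZ}\,e^{i\lambda_jX}\,e^{-i\zeta_jZ},\qquad\lambda_1=\dots=\lambda_J=\lambda .$$
We define continuous functions $\zeta_j(\theta)$ and $\lambda_0(\theta)$ by moving from left to right across $K$.

In a *resting* configuration, all $\zeta_j$ lie in $\frac\pi2\mathbb Z$ and $\lambda_0\equiv\pm\lambda\pmod{2\pi}$. Each factor is then $e^{\pm i\lambda X}$, which defines its sign. We use two moves, each carried out over a subinterval of $K$.

* **Exchange.** If two adjacent factors have opposite signs, increase both of their $\zeta_j$ linearly by $\pi/2$. Their product is $I$ throughout, and their signs end up exchanged.
* **Reset.** Keep all $\zeta_j$ fixed. Change $\lambda_0$ linearly, by at most $\pi$, so that a relation $\lambda_0\equiv\pm\lambda$ at the left endpoint becomes $\lambda_0\equiv\mp\lambda$ at the right endpoint. This reverses the sign of factor $0$.

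Outside resets, $\lambda_0$ keeps its current relation to $\lambda$.

To lower the sum of the signs of factors $1,\dots,J$ by two, first make factor $0$ negative. Then carry the nearest plus sign to position $0$ by at most $J$ exchanges. Raising the sum is symmetric.

Start with the sum $k$ of the first piece. Within each piece, pass to the value of $k$ for the next one. This takes $O(J)$ moves, so each move can be given a subinterval of length of order $J^{-2}$. Hence every $\zeta_j$ is $O(J^2)$-Lipschitz. Since $0<\lambda'\le2n$ and $J^2=O(n)$, the function $\lambda_0$ is $O(n)$-Lipschitz.

During both moves, $\Pi$ remains a rotation about $X$. Thus $\Pi=e^{iqX}$ for a continuous, piecewise smooth $q$, and on each piece
$$q'=(k+O(1))\lambda'+O(J^2).$$
By (S5), the remainder $r=Tf+\alpha-q$ is $O(n)$-Lipschitz, and
$$e^{i(Tf+\alpha)X}=e^{irX}\,\Pi .$$

### C. Total cost

We implement the factors as follows.

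1. The $J$ blocks $e^{i\lambda X}$ cost $2nJ+J^{O(1)}$ in total, by (S4).
2. The $2(J+1)$ rotations $e^{\pm i\zeta_jZ}$, each at accuracy $\delta/10J$, cost $J^{O(1)}$. This follows from Lemma 9(b) and conjugation by constants.
3. The factors $e^{i\lambda_0X}$ and $e^{irX}$, each at accuracy $\delta/10$, cost $O(n\ln T)$ by Lemma 9(b).

The total error is below $\delta$, and the total depth is $\Gamma T+O(T/\ln T)$, uniformly in $\alpha$. The error in $p$ is at most the operator-norm error. Since $\Gamma>\max_K|f'|/v$ was arbitrary, Theorem 3 follows. ∎

## Supplementary Note 5. Metrological consequences

### A. Proof of Corollary 5

For any input and measurement, the Fisher information is at most $4\|\partial_\theta W\|^2$. The minimum speed over $\varphi$ is at most its mean, so (2) gives the upper bound.

For the lower bound, take a small interval $K$ around $\theta$ and put $T=(1-\delta)\,d\min_Kv$. For large $d$, Theorem 3 gives a circuit of depth at most $d$ for which
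$$E(y)=p(y,\varphi)-\sin^2\big(T(y-\theta)+\pi/4\big)$$
satisfies $|E|\le\delta$ on $K$, for every $\varphi$.

Differentiating (1) twice shows that $E''=O(d^2)$. Taylor's formula with step $\sqrt\delta/d$ then gives $E'(\theta)=O(\sqrt\delta\,d)$. Therefore
$$F=\frac{(\partial_\theta p)^2}{p(1-p)}\ge4\big(T-O(\sqrt\delta\,d)\big)^2 .$$
Let $d\to\infty$, then $\delta\to0$, and finally shrink $K$. ∎

### B. Proof of Corollary 6

*Impossibility.* Let the adversary fix $\chi$ and draw $\varphi$ uniformly in each shot. For a purified input and a given $\varphi$, the angle between the two output states is at most
$$\ell(\varphi)=\int_\theta^{\theta+x/d}\|\partial_yW(y,\varphi)\|\,\mathrm dy .$$
Their trace distance is at most $\sin\min(\ell,\pi/2)$, which is concave and nondecreasing in $\ell$.

By (2), $\langle\ell\rangle\le xv(\theta)+o(1)$ uniformly over circuits. If $x<x_*$ and $d$ is large, the averaged outcome laws $P_0,P_1$ are thus within total variation distance $\nu/(1-\nu)$.

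Use the positive and negative parts of $P_1-P_0$, padded by a common measure, to define laws $R_0,R_1$ with
$$(1-\nu)P_0+\nu R_0=(1-\nu)P_1+\nu R_1 .$$
The adversary does this for whichever experiment is chosen in each shot. The full record then has the same law under both hypotheses.

*Attainability.* If $x>x_*$, choose $y<\min(xv(\theta),\pi/2)$ with $y>\arcsin\frac{\nu}{1-\nu}$. Apply Theorem 3 on a small interval around $\theta$, with $f$ the identity, $T=dy/x$ and a suitable offset. For large $d$ the depth is at most $d$, and the two transition probabilities are within $\delta$ of $(1\mp\sin y)/2$ for all $\varphi$ and $\chi$.

After contamination, the possible conditional means under the two hypotheses are separated by at least $(1-\nu)(\sin y-2\delta)-\nu$. This is positive for small $\delta$. Thresholding the sample mean succeeds by the Azuma–Hoeffding inequality.

*Periodic circuits.* The eigenvalues of $e^{i\omega Z}M$ are $e^{\pm i\sigma}$, where $\cos\sigma=\cos\theta\cos(\omega-\varphi)$. Its eigenprojections are smooth. The $\varphi$-averaged channel is therefore a smooth $d$-independent term plus oscillatory integrals with phases $\pm2d\sigma$.

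All critical points of $\sigma$ in $\varphi$ are nondegenerate, so stationary phase bounds these integrals by $O(d^{-1/2})$. For angles a small distance $\Delta$ apart, the outcome laws thus differ by
$$O\big(\min(d\Delta,\ \Delta+d^{-1/2})\big)=O(\Delta^{1/3}),$$
uniformly in $d$ and $\omega$. The same adversary succeeds when $\Delta<c_\theta\nu^3$. ∎
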